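# Hardness of User-Level Differentially-Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private learner needs far fewer users when each user contributes many examples. This holds for every statistical task, by transformations of Ghazi et al. (NeurIPS, 2021 and 2023) and Bun et al. (STOC, 2023), but these transformations can take exponential time. We show that no polynomial-time transformation saves more than a constant factor, even for PAC learning. Assuming indistinguishability obfuscation and two standard group assumptions, we construct a concept class that has an efficient private learner with $n$ examples. Every efficient user-level private learner for this class needs $\Omega(n)$ users, whatever polynomial number of examples each user holds. For general statistical tasks, obfuscation is not needed. We also show that the class has no efficient replicable learner.

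## 1 Introduction

A person who supplies training data usually supplies many examples, such as all the messages typed on one phone. A privacy guarantee should then cover the whole contribution. Differential privacy [DMNS06] expresses this through the choice of neighboring datasets.

**Definition 1.** A dataset consists of $N$ users with $m$ examples each. A randomized algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-user-level private* if
$$\Pr[\mathcal M(S)\in E]\le e^{\varepsilon}\Pr[\mathcal M(S')\in E]+\delta$$
for every set $E$ of outputs and all datasets $S,S'$ that differ in the examples of one user. When $m=1$, we call $\mathcal M$ *item-level private*.

An item-level algorithm with sample size $n$ gives a user-level algorithm with $n$ users: keep one example per user and discard the rest. When all examples are drawn independently from one distribution, much more is possible. For any statistical task, about $n/\sqrt m$ users suffice [GKK+23]. Once $m$ is a large enough polynomial, $O(\log(1/\delta)/\varepsilon)$ users suffice [GKM21, BGH+23].

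These transformations work with the entire output distribution of the given algorithm, so they do not preserve polynomial running time. To our knowledge, the following question has remained open.

> Can every efficient item-level private learner be turned into an efficient user-level private learner that needs asymptotically fewer users?

We study the question for private PAC learning [KLNRS11]. A concept class is a sequence $\mathcal C=(\mathcal C_n)$ of sets of Boolean functions on $\{0,1\}^{\mathrm{poly}(n)}$. The learner receives independent examples $(x,f(x))$, where $f\in\mathcal C_n$ and $x$ has an arbitrary unknown distribution. It may output any Boolean circuit $h$, and the error of $h$ is $\Pr[h(x)\ne f(x)]$. An *$(\alpha,\beta)$-learner* has error at most $\alpha$ with probability at least $1-\beta$. *Efficient* means polynomial time. As usual, privacy is required on all datasets, including those that no concept could have produced.

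### 1.1 Contributions

We answer the question negatively. We assume indistinguishability obfuscation (iO), the decisional Diffie–Hellman assumption (DDH), and the decisional linear assumption (DLIN).

**Keeping one example per user is optimal.** Fix constants $\varepsilon\in(0,1]$ and $\kappa\ge2$. We construct a class $\mathcal C$ of efficiently computable concepts, of VC dimension one, with the following properties.

1. There is an efficient $(\varepsilon,n^{-\kappa})$-item-level private $(\alpha,\beta)$-learner with $O((n+\log(1/\beta))/\alpha)$ examples. For $\alpha=\beta=1/10$, it needs at most $n$ examples (Theorems 2 and 3).
2. For every constant $\varepsilon'>0$ and every polynomial $m(n)$, an efficient $(\varepsilon',n^{-2})$-user-level private learner needs $\Omega(n)$ users, even to reach expected error $2/5$. The implied constant does not depend on $m$ (Theorem 4).

The lower bound covers improper learners, and it covers transformations that read the code of the item-level learner.

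We also prove two variants. The first rules out transformations that require the item-level learner to have negligible $\delta$, and loses a factor of $\log(1/\delta)/\log n$ in the bound (Theorem 5). The second gives the $\Omega(n)$ bound for a statistical task from DDH and DLIN alone (Theorem 6).

The idea is to give every example an encrypted *mark* in $[J]=\{1,\dots,J\}$. An efficient learner cannot notice when different users carry different marks, so it must remain accurate on such datasets. We arrange that an accurate hypothesis reveals a mark that occurs in the data. Revealing such a mark privately takes about $J\log(1/\delta)/\varepsilon$ contributors, whether the contributors are examples or users. The main difficulty is to let an efficient item-level learner meet this bound with statistical privacy on every input, including inputs with maliciously formed keys.

**Privacy versus replicability.** The same class has no efficient replicable learner, with any polynomial number of examples (Theorem 7). Thus the statistical equivalence of privacy and replicability fails in polynomial time, even for distribution-free binary classification.

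### 1.2 Related Work

Efficient user-level algorithms that benefit from large $m$ are known for particular problems. These include discrete distribution estimation [LSY+20], mean estimation [LSA+21], and stochastic convex optimization [AL24]. Ghazi, Kumar and Manurangsi [GKM21] gave a general result for PAC learning, using correlated sampling. Bun et al. [BGH+23] treated general statistical tasks by converting private algorithms into replicable ones [ILPS22]. Ghazi et al. [GKK+23] obtained the $\sqrt m$ saving for small $m$, up to polylogarithmic factors.

The closest hardness result is also due to Bun et al. [BGH+23]. From rerandomizable encryption, they construct a task that is easy to solve privately and hard to solve replicably. This blocks one route to user-level privacy. It gives no lower bound on the number of users, since a user-level private algorithm need not be replicable. Their task is to produce a ciphertext, and is not a classification problem. Kalavasis et al. [KKVZ24] study the computational relation between private and replicable PAC learning. Their transformation starts from pure privacy and is exponential in the representation dimension.

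Dwork et al. [DNR+09] first derived hardness of privacy from traitor tracing. Bun and Zhandry [BZ16] and Bun, Cohen and Desai [BCD24] constructed efficiently learnable classes with no efficient private learner. Those classes do not address our question, which requires an efficient item-level learner to exist.

Several of our techniques come from earlier work.

- The tracing argument follows Boneh, Sahai and Waters [BSW06] and its versions based on obfuscation [BoZ14, KMUZ16].
- Certifying instances by proofs, and bounding a squared advantage with two challenges, are ideas from [BZ16]. Committing to one exceptional statement is from [GGH+13].
- Witness-indistinguishable proofs were used as private outputs in [BCV16]. Proofs that are binding only on a rare random branch appear in [KKS18, LVW20].
- Our encrypted histogram combines blinded equality tests [JJ00, AIR01] with dummy ciphertexts, which [BGH+23] also use for privacy.

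## 2 User-Level Private Learning in Polynomial Time

We first define the class $\mathcal C$ and an item-level learner $\mathcal A$. We then prove that $\mathcal A$ is private (Theorem 2) and accurate (Theorem 3). The lower bound (Theorem 4) and its two variants follow.

**Remark.** Throughout, $n$ is sufficiently large and also serves as the security parameter. *Negligible* means $n^{-\omega(1)}$. Two distributions are *indistinguishable* if polynomial-size circuits have negligible advantage in telling them apart. Since circuits are non-uniform, one negligible bound serves for all values of the indices in our hybrid arguments. All algorithms are clocked, so they halt in polynomial time on malformed inputs. We assume exact sampling of uniform exponents, permutations, and the noise defined in Section 2.3.

### 2.1 Cryptographic Tools

**Encryption.** We use ElGamal encryption. A public key $pk$ specifies a group of prime order $q>n$, a generator $g$, and an element $y=g^{sk}$. For $v,r\in\mathbb Z_q$, let
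$$\mathsf{Enc}(v;r)=(g^r,\ y^rg^v).$$
We use groups in which well-formedness of keys and group membership can be checked efficiently, such as prime-order subgroups of $\mathbb Z_p^*$.

Under any well-formed key, each pair of group elements equals $\mathsf{Enc}(v;r)$ for exactly one $(v,r)$. Multiplying ciphertexts adds their plaintexts, and $sk$ allows one to test whether $v=0$. DDH implies semantic security. It also gives a pseudorandom function $F_K:\{0,1\}^n\to\{0,1\}$ with $K\in\{0,1\}^n$, and a non-interactive commitment $\mathsf{Com}$ that is perfectly binding and computationally hiding.

**Obfuscation.** An indistinguishability obfuscator $\mathcal O$ [GGH+13, JLS21] is an efficient randomized algorithm that always maps a circuit to a functionally equivalent circuit. If $Q$ and $Q'$ have the same size and compute the same function, then $\mathcal O(Q)$ and $\mathcal O(Q')$ are indistinguishable.

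**Proofs.** We use two proof systems of Groth, Ostrovsky and Sahai.

**Theorem 1** ([GOS12]). *Under DLIN in bilinear groups with verifiable descriptions, NP has the following non-interactive proof systems. Both have efficient provers, efficient deterministic verifiers, and perfect completeness.*

*(a) A dual-mode system. One generator outputs a binding reference string. Another outputs a hiding reference string with a trapdoor. The two kinds of strings are indistinguishable. Under a binding string, no false statement has an accepted proof. Under a hiding string, the proof of a true statement has the same distribution for every witness, and an efficient simulator samples this distribution from the statement and the trapdoor.*

*(b) A system with no reference string that is perfectly sound and witness indistinguishable. That is, proofs of one statement made from two different witnesses are indistinguishable.*

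By (a), a binding string with real proofs is indistinguishable from a hiding string with simulated proofs of the same true statements. The simulator can also be run on false statements.

### 2.2 The Concept Class $\mathcal C$

Fix constants $\varepsilon\in(0,1]$ and $\kappa\ge2$, and set
$$\delta=n^{-\kappa},\quad B=2\left\lceil\frac{11\ln(60/\delta)}{\varepsilon}\right\rceil,\quad J=\left\lfloor\frac{n}{100B}\right\rfloor,\quad R=JB+1,\quad T=\left\lceil\frac2\delta\right\rceil .$$
Then $J=\Theta(n/\log n)$ and $R+2B\le n/50$.

An instance will contain a *token* and a program. Tokens from several instances can be combined into a *credential*, and each program reveals its label when given a credential.

**Encrypted histograms.** The procedure $\mathsf{Tally}$ takes ciphertexts $c_1,\dots,c_\ell$ with $\ell\le2R$, and a vector $z\in\{0,\dots,B\}^J$. It outputs a table $\Lambda$ with $J$ rows. Row $j$ is formed as follows.

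1. Take the ciphertexts $c_i\cdot\mathsf{Enc}(-j;0)$ for $i\le\ell$.
2. Append $z_j$ encryptions of $0$. Then append encryptions of $1$ until the row has length $2R+B$.
3. Raise each entry to an independent uniform power in $\mathbb Z_q\setminus\{0\}$, and multiply it by a fresh encryption of $0$.
4. Permute the row uniformly at random.

If $c_i$ has plaintext $v_i$, then the number of encryptions of zero in row $j$ is always
$$H_j=|\{i:v_i=j\}|+z_j. \tag{1}$$

**Parameters.** The honest setup outputs
$$pp=(pk,\ u,\ w,\ crs_{\rm tok},\ crs_{\rm prog},\ crs_1,\dots,crs_T,\ \psi),$$
whose components are generated as follows.

- $pk$ is a fresh public key.
- $u=\mathsf{Com}(0^n,0)$ is a commitment to an element of $\{0,1\}^n\times\{0,\dots,J\}$.
- $w=\mathsf{Com}(K)$ for a uniform key $K$.
- $crs_{\rm tok}$ and $crs_{\rm prog}$ are binding strings, and $crs_1,\dots,crs_T$ are hiding strings.
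- $\psi$ is a proof, in the system of Theorem 1(b), that all but at most one of $crs_1,\dots,crs_T$ are possible outputs of the hiding generator. A witness is an index together with the generator's coins for all other indices. The setup uses index $1$.

We call $pp$ *honest* if the setup can output it. We call it *well formed* if $pk$ is well formed and $\psi$ is accepted. The next three definitions apply to every well-formed $pp$.

**Tokens.** A token is a triple $\tau=(id,c,\sigma)$, with $id\in\{0,1\}^n$ and $c$ a ciphertext. Its *mark* is the plaintext of $c$. It is *valid* if $\sigma$ is an accepted proof under $crs_{\rm tok}$ of the following statement.

> The commitment $u$ opens to some $(id^\circ,j^\circ)$, and $c$ encrypts some $v$, where either $v\in[J]\setminus\{j^\circ\}$, or $v=0$ and $id=id^\circ$.

The *spread* of a list of tokens is its length minus the largest number of its entries that share an identifier.

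**Credentials.** A credential is a triple $(t,\Lambda,\pi)$, with $t\in[T]$ and $\Lambda$ a $J\times(2R+B)$ table of ciphertexts. It is *valid* if $\pi$ is an accepted proof under $crs_t$ of the following statement.

> There is a list of at most $2R$ valid tokens with spread at least $R$, and a vector $z\in\{0,\dots,B\}^J$, such that $\Lambda$ is a possible output of $\mathsf{Tally}$ on their ciphertexts and $z$.

For $b\in\{0,1\}$, let $Q_b$ be the circuit that outputs $b$ on valid credentials and $\bot$ on all other inputs. We pad it to a fixed polynomial size, large enough for the circuits of Section 2.6.

**Instances.** An instance is a tuple $x=(pp',\tau,P,\sigma')$, where $\tau=(id,c,\sigma)$ and $P$ is a circuit. It is *$pp$-valid* if $pp'=pp$, the token $\tau$ is valid, and $\sigma'$ is an accepted proof under $crs_{\rm prog}$ of the following statement.

> The commitment $w$ opens to some $K$, and $P$ is a possible output of $\mathcal O(Q_{F_K(id)})$.

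These are NP statements, with the relevant coins included in the witnesses. Each refers only to objects defined before it, so all lengths are fixed polynomials in $n$.

**Concepts.** An honest $pp$ determines $K$, because $w$ is binding. Define
$$f_{pp}(x)=\begin{cases}F_K(id)&\text{if $x$ is $pp$-valid},\\ 0&\text{otherwise,}\end{cases}\qquad\quad \mathcal C_n=\{f_{pp}: pp\text{ is honest}\}.$$
Each concept has a polynomial-size circuit. Distinct concepts have disjoint supports, so the VC dimension is one.

### 2.3 Item-Level Algorithm $\mathcal A$

Let $\nu$ be the distribution on $\{0,\dots,B\}$ with $\nu(z)\propto\exp(-\frac{\varepsilon}{11}|z-B/2|)$. Adding *noise* to a number means adding an independent draw from $\nu$.

> **Algorithm $\mathcal A$.** The input is a list of labeled examples, of any length.
>
> 1. For each string, count the examples with label $1$ that have this string as their first field, and add noise. Let $pp$ be the lexicographically first string with noisy count at least $R+2B$. If there is none, or if $pp$ is not well formed, output the constant $0$.
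> 2. Let $V$ be the list of tokens of the $pp$-valid examples. Add noise to its spread. If the result is less than $R+B$, output the indicator of $pp$-validity.
> 3. From $V$, keep the first $R$ tokens with each identifier. Of the remaining list, keep the first $2R$ tokens, and call the result $W$. Draw $z\sim\nu^J$, and run $\mathsf{Tally}$ on the ciphertexts of $W$ and on $z$ to obtain $\Lambda$.
> 4. Choose $t\in[T]$ uniformly. Compute a proof $\pi$ of the credential statement for $\Lambda$ under $crs_t$. Output the circuit that accepts exactly the $pp$-valid instances whose program satisfies $P(t,\Lambda,\pi)=1$.

Step 1 is the usual thresholded histogram (see [BNS16]). A string with count zero cannot reach the threshold, so only strings that occur in the input need to be examined. Hence $\mathcal A$ is efficient.

We check that Step 4 always has a witness. If Step 3 is reached, then $V$ has spread at least $R$. If $|W|=2R$, then $W$ has spread at least $R$, since no identifier occurs in it more than $R$ times. If $|W|<2R$, then at most one identifier occurs $R$ or more times in $V$. Only tokens with that identifier are discarded, and it remains the most frequent identifier. In this case $W$ and $V$ have the same spread.

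### 2.4 Privacy of $\mathcal A$

**Theorem 2.** *For every sample size, $\mathcal A$ is $(\varepsilon,\delta)$-item-level private.*

The proof uses one lemma about the noise and one about the table.

**Lemma 1.** *Let $a,a'$ be integer vectors with $\|a-a'\|_1\le s\le11$, and let $Z$ have independent coordinates with law $\nu$. For every set $E$,*
$$\Pr[a+Z\in E]\le e^{s\varepsilon/11}\Pr[a'+Z\in E]+s\delta/22 .$$

*Proof.* At a point in both supports, the ratio of the two probabilities is at most $e^{s\varepsilon/11}$. The vector $a+Z$ lies outside the support of $a'+Z$ only if some $Z_i$ takes one of the $|a_i-a_i'|$ values at the relevant end of $\{0,\dots,B\}$. There are at most $s$ such pairs of a coordinate and a value. The normalizing sum of $\nu$ is at least $1$, so each pair has probability at most
$$\exp\!\left(-\tfrac{\varepsilon}{11}(B/2-11)\right)\le e\delta/60\le\delta/22. \qquad\square$$

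**Lemma 2.** *For every well-formed $pk$, the output distribution of $\mathsf{Tally}$ depends on its input only through the vector $H$ in (1).*

*Proof.* Raising to a uniform nonzero power keeps a zero plaintext equal to zero, and makes a nonzero plaintext uniform in $\mathbb Z_q\setminus\{0\}$. Multiplying by a fresh encryption of zero makes the encryption randomness uniform and independent of the plaintext. Thus row $j$ is a random ordering of $H_j$ fresh encryptions of zero and $2R+B-H_j$ fresh encryptions of independent uniform nonzero values. The rows are independent. $\square$

*Proof of Theorem 2.* Consider the mechanism $\mathcal A_0$ that reports the outcomes of Steps 1 and 2 and, if Step 3 is reached, the vector $H$. This mechanism need not be efficient. Suppose that one example is replaced.

- The vector of counts in Step 1 changes by at most $2$ in $\ell_1$ norm.
- For fixed $pp$, the list $V$ undergoes at most one deletion and one insertion. An insertion raises the spread by $0$ or $1$, and a deletion lowers it by $0$ or $1$. So the spread changes by at most $1$.
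- Each of the two truncations in Step 3 turns one insertion or deletion into at most two such edits. So $W$ undergoes at most $8$ edits, and its histogram of marks changes by at most $8$ in $\ell_1$ norm. This uses only the fact that a ciphertext has one plaintext, and does not rely on the soundness of token proofs.

Since $2+1+8=11$, Lemma 1 and basic adaptive composition [DR14] show that $\mathcal A_0$ is $(\varepsilon,\delta/2)$-private.

Let $\mathcal A_1$ behave like $\mathcal A$, except that it outputs a failure symbol if the string $crs_t$ chosen in Step 4 is not a possible output of the hiding generator. Step 4 is reached only if $\psi$ is accepted. By perfect soundness, $\mathcal A_1$ therefore fails with probability at most $1/T\le\delta/2$ on every input.

The output of $\mathcal A_1$ can be sampled from the output of $\mathcal A_0$ alone. Sample $\Lambda$ from $H$ using Lemma 2, and choose $t$. If $crs_t$ is hiding, find any witness for $\Lambda$ by exhaustive search and compute a proof. By Theorem 1(a), the choice of witness does not affect the distribution of the proof. Hence $\mathcal A_1$ is also $(\varepsilon,\delta/2)$-private.

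For neighboring $S,S'$ and any set $E$ of circuits, we conclude that
$$\Pr[\mathcal A(S)\in E]\le\Pr[\mathcal A_1(S)\in E]+\tfrac\delta2\le e^\varepsilon\Pr[\mathcal A_1(S')\in E]+\delta\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta. \qquad\square$$

### 2.5 Accuracy of $\mathcal A$

**Theorem 3.** *With $s\ge\max\{n/25,\ 8\ln(2/\beta)\}/\alpha$ examples, $\mathcal A$ is an $(\alpha,\beta)$-learner for $\mathcal C_n$. In particular, $n$ examples suffice for $\alpha=\beta=1/10$.*

*Proof.* Let $f_{pp}$ be the target. All positive examples have first field $pp$, so Step 1 can select no other string. There are three cases.

*Case 1: $\mathcal A$ stops in Step 1.* There are fewer than $R+2B$ positive examples. So the constant $0$ makes fewer than $n/50$ mistakes on the sample.

*Case 2: $\mathcal A$ stops in Step 2.* There are at least $R+B$ positive examples, and $V$ has spread less than $R+B$. Fix a most frequent identifier in $V$. Some positive example has this identifier, so all valid examples with this identifier are positive. The indicator of $pp$-validity therefore makes fewer than $R+B\le n/50$ mistakes on the sample.

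*Case 3: $\mathcal A$ reaches Step 4.* Its credential is valid by completeness. Since $crs_{\rm prog}$ and $w$ are binding, the program of every $pp$-valid instance computes $Q_{F_K(id)}$. The output therefore equals $f_{pp}$ everywhere.

The two hypotheses in Cases 1 and 2 are determined by the target. Suppose one of them has error greater than $\alpha$. By a Chernoff bound, it makes fewer than $n/50\le\alpha s/2$ mistakes with probability at most $e^{-\alpha s/8}\le\beta/2$. A union bound finishes the proof. $\square$

### 2.6 Lower Bound for User-Level Learners

Running $\mathcal A$ on one example per user learns $\mathcal C_n$ with $n$ users. Our main theorem shows that this is optimal up to a constant factor.

**Theorem 4.** *Assume iO, DDH and DLIN. For every constant $\varepsilon'>0$ there is $c=c(\varepsilon,\kappa,\varepsilon')>0$ such that the following holds for every polynomial $m$, every efficient algorithm $\mathcal M$, and all sufficiently large $n$. Suppose that $\mathcal M$ is $(\varepsilon',n^{-2})$-user-level private on $N$ users with $m(n)$ examples each. Suppose also that its expected error is at most $2/5$ for every concept in $\mathcal C_n$ and every distribution. Then $N>cn$.*

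Let $k=\lfloor(\ln n)/(2\varepsilon')\rfloor$, so that $Jk=\Theta(n)$. Suppose for a contradiction that $N\le Jk$. Divide the users into blocks $1,\dots,J$ of at most $k$ users each. We will define what it means for a hypothesis to accuse a mark. The analysis then has two steps.

1. (Lemma 3.) With constant probability, the output of $\mathcal M$ accuses some mark.
2. (Lemmas 4 and 5.) A mark that is absent from the dataset is accused with negligible probability.

Group privacy will show that these two statements are incompatible.

**The tracing experiment.** Generate $pp$ as in the honest setup, with two changes. The strings $crs_{\rm tok}$ and $crs_{\rm prog}$ are hiding, and $w$ commits to $0^n$. Keep $sk$ and the two trapdoors $td_{\rm tok},td_{\rm prog}$. All proofs under these two strings are simulated.

Build a dataset $S$ as follows. Each example of a user in block $j$ gets an independent uniform identifier, a fresh encryption of the mark $j$, an independent uniform label $b$, and a fresh program $\mathcal O(Q_b)$. Also generate one *test token* $\tau^*$, with a uniform identifier $id^*$ and mark $0$. Let $\omega$ denote everything generated so far.

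For $j\in[J]$, let $S^{(j)}$ be $S$ with all examples of block $j$ replaced by a fixed dummy example. Let $S^{(0)}=S$. For every $j\in\{0,\dots,J\}$, no token with mark $j$ is needed to generate $S^{(j)}$.

**Accusations.** The *type* of a valid credential $(t,\Lambda,\pi)$ is $(t,j)$, where $j$ is the first row of $\Lambda$ with more than $B$ encryptions of zero. If there is no such row, then $j=0$. The type can be computed from $sk$. List the $L=T(J+1)$ possible types as $\theta_1,\dots,\theta_L$.

For $0\le a\le L$, let $Q_{b,a}$ output $b$ on valid credentials whose type is not among $\theta_1,\dots,\theta_a$, and $\bot$ on all other inputs. For $a=0$ we use the circuit $Q_b$ itself. For $a=L$ we use one fixed circuit that always outputs $\bot$. All these circuits are padded to the same size.

A *test of $h$ at level $a$* draws a uniform bit $b$, a program $P\leftarrow\mathcal O(Q_{b,a})$, and a simulated proof $\sigma'$ for $(id^*,P)$. It succeeds if $h(pp,\tau^*,P,\sigma')=b$. Let $p_a(h)$ be the success probability, with $\omega$ fixed. For $j\in\{0,\dots,J\}$, the hypotheses that *accuse* $j$ form the set
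$$E_j=\Big\{h:\ |p_{a-1}(h)-p_a(h)|\ge\tfrac1{20L}\ \text{ for some $a$ with }\theta_a\in[T]\times\{j\}\Big\}.$$
This set is determined by $\omega$. The probabilities below are over $\omega$ and the coins of $\mathcal M$.

**Lemma 3.** $\Pr[\mathcal M(S)\in E_0\cup\dots\cup E_J]\ge1/10$.

*Proof.* Run the honest setup and consider the following distribution on instances. The identifier is uniform, the ciphertext is a fresh encryption of $1$, the program is $\mathcal O(Q_{F_K(id)})$, and both proofs are made from real witnesses. These instances are valid and have label $F_K(id)$.

Draw $Nm$ training examples and one further example from this distribution. The output of $\mathcal M$ labels the further example correctly with probability at least $3/5$. This experiment is efficient, and we change it in four steps.

1. Make $crs_{\rm tok}$ and $crs_{\rm prog}$ hiding, and simulate their proofs. This is justified by Theorem 1(a). From now on, no commitment opening or encryption randomness is used as a witness.
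2. Let $w$ commit to $0^n$. This is justified by the hiding property of $\mathsf{Com}$.
3. Replace $F_K$ by a random function, both in the labels and in the choice of programs. This is justified by pseudorandomness. The $Nm+1$ identifiers are distinct except with negligible probability, so we may take the labels to be independent uniform bits.
4. Change the marks in block $j$ to $j$, for every $j$, and change the mark of the further example to $0$. This is justified by semantic security, since neither $Q_b$ nor any other part of this experiment uses $sk$.

Each step changes the success probability negligibly. The final experiment runs $\mathcal M$ on $S$ and tests its output $h$ at level $0$. Hence $\mathbb E[p_0(h)]\ge3/5-o(1)$, which gives
$$\Pr[p_0(h)\ge0.55]\ge\frac{0.05-o(1)}{0.45}\ge\frac1{10}.$$

At level $L$ the instance is independent of $b$, so $p_L(h)=1/2$. Whenever $p_0(h)\ge0.55$, one of the $L$ differences $p_{a-1}(h)-p_a(h)$ is therefore at least $1/(20L)$. $\square$

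For the second step, define
$$\mathsf{View}_j=(pp,\ sk,\ td_{\rm prog},\ \tau^*,\ S^{(j)}).$$
Given this view, one can efficiently run $\mathcal M(S^{(j)})$ and test its output at any level.

**Lemma 4.** *Fix $t\in[T]$ and $j\in\{0,\dots,J\}$. There is a distribution of views, indistinguishable from $\mathsf{View}_j$, under which no valid credential of type $(t,j)$ exists.*

*Proof.* Choose $id^*$ at the start, and generate only the tokens that appear in the view. We make four changes.

1. Let $u$ commit to $(id^*,j)$. Token proofs are simulated and do not use the opening of $u$, so the hiding property of $\mathsf{Com}$ applies.
2. Make $crs_{\rm tok}$ binding, and use real token proofs. Theorem 1(a) applies because all the statements are now true. Indeed, the tokens in $S^{(j)}$ have marks in $[J]\setminus\{j\}$, and $\tau^*$ has identifier $id^*$ and mark $0$.
3. Compute $\psi$ from the witness that omits index $t$. This is justified by Theorem 1(b).
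4. Make $crs_t$ binding. Its coins and trapdoor are no longer used, so the indistinguishability of the two modes applies.

In the resulting view, $u$ and $crs_{\rm tok}$ are binding. So every valid token either has a mark in $[J]\setminus\{j\}$, or has mark $0$ and identifier $id^*$.

Let $(t,\Lambda,\pi)$ be any valid credential. Since $crs_t$ is binding, $\Lambda$ is a tally of a list of valid tokens with spread at least $R$, using some $z\in\{0,\dots,B\}^J$. At least $R=JB+1$ entries of this list have an identifier other than $id^*$, and their marks lie in $[J]$. Some mark in $[J]$ therefore occurs more than $B$ times. By (1), the type is not $(t,0)$.

If $j\ge1$, then no valid token has mark $j$. By (1), row $j$ has $z_j\le B$ encryptions of zero. So the type is not $(t,j)$ in this case either. $\square$

**Lemma 5.** *There is a negligible $\eta=\eta(n)$ such that $\Pr[\mathcal M(S^{(j)})\in E_j]\le\eta$ for every $j\in\{0,\dots,J\}$.*

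*Proof.* Fix $a$ with $\theta_a=(t,j)$. Let $h=\mathcal M(S^{(j)})$ and $\Delta=p_{a-1}(h)-p_a(h)$. Run four independent tests of $h$. Let $X_1,X_2$ be the success indicators of two tests at level $a-1$, and let $Y_1,Y_2$ be those of two tests at level $a$. Conditioning on the view and on $h$ gives
$$\mathbb E[\Delta^2]=\mathbb E[(X_1-Y_1)(X_2-Y_2)]. \tag{2}$$

The product on the right lies in $\{-1,0,1\}$ and can be sampled efficiently from the view. Its expectation therefore changes negligibly when we pass to the views of Lemma 4.

For each such view and each $b$, the circuits $Q_{b,a-1}$ and $Q_{b,a}$ compute the same function, since they can differ only on valid credentials of type $(t,j)$. By the security of $\mathcal O$, the expectation changes negligibly again if we run the test for $Y_2$ at level $a-1$. After this change, $X_2$ and $Y_2$ have the same conditional distribution given the view, $h$, $X_1$ and $Y_1$. The expectation is then zero.

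By (2), $\mathbb E[\Delta^2]$ is negligible in the original experiment. Markov's inequality gives
$$\Pr\big[|\Delta|\ge1/(20L)\big]\le400L^2\,\mathbb E[\Delta^2].$$
Since $L$ and $T$ are polynomial in $n$, a union bound over $t$ proves the lemma. $\square$

*Proof of Theorem 4.* Fix $\omega$. Then $S$, $S^{(j)}$ and $E_j$ are fixed, and the two datasets differ in at most $k$ users. Applying Definition 1 at most $k$ times gives
$$\Pr[\mathcal M(S)\in E_j\mid\omega]\le e^{k\varepsilon'}\Big(\Pr[\mathcal M(S^{(j)})\in E_j\mid\omega]+kn^{-2}\Big).$$
Average over $\omega$ and sum over $j$. We have $e^{k\varepsilon'}\le\sqrt n$ and $(J+1)k=O(n)$. Lemmas 3 and 5 now give
$$\frac1{10}\le(J+1)\sqrt n\,\big(\eta+kn^{-2}\big)=O(n^{-1/2}),$$
which is false for large $n$. Therefore
$$N>Jk=(1-o(1))\,\frac{\varepsilon\, n}{4400\,\kappa\,\varepsilon'}. \qquad\square$$

### 2.7 Item-Level Learners with Negligible $\delta$

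The class above needs $1/\delta$ to be polynomial, because $pp$ contains $T\ge2/\delta$ reference strings. To reach smaller $\delta$, we index the class by one hiding string and build that string into the learner. This suffices to rule out a generic transformation, which must work for every learner it is given. We do not know how to obtain negligible $\delta$ without such an index under the same assumptions.

**Theorem 5.** *Assume iO, DDH and DLIN. Fix constants $\varepsilon\in(0,1]$ and $\varepsilon'>0$, and an efficiently computable $\delta=\delta(n)\in[2^{-\sqrt n},n^{-2}]$. There are classes $\mathcal C_{n,crs}$, indexed by hiding strings, with the following properties.*

1. *One efficient algorithm, given any hiding string $crs$, is an $(\varepsilon,\delta)$-item-level private $(1/10,1/10)$-learner for $\mathcal C_{n,crs}$ with $n$ examples.*
2. *Suppose an efficient algorithm, given any hiding string $crs$, is an $(\varepsilon',n^{-2})$-user-level private learner for $\mathcal C_{n,crs}$ with expected error at most $2/5$. If it uses $N(n)$ users with polynomially many examples each, then $N=\Omega(n\log n/\log(1/\delta))$.*

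*Proof.* Define $B,J,R$ from $\delta$ as before. Since $B=O(\sqrt n)$, we still have $R+2B\le n/50$. Set $T=1$ and $crs_1=crs$, and remove $crs_1$ and $\psi$ from $pp$.

In the proof of Theorem 2, the algorithm $\mathcal A_1$ now never fails. The proof of Theorem 3 is unchanged. This gives the first property.

For the second, let the setup and the tracing experiment draw $crs$ from the hiding generator, and include it in the view. The accuracy and privacy of $\mathcal M$ are invoked only in these two experiments, where $crs$ is hiding. Lemmas 4 and 5 use only its efficiency, and we omit the third change in Lemma 4. We still have $(J+1)k=O(n)$. The proof of Theorem 4 thus gives $N>Jk=\Omega(n\log n/\log(1/\delta))$. $\square$

For example, $\delta=n^{-\log n}$ gives a lower bound of $\Omega(n/\log n)$ users.

### 2.8 Statistical Tasks without Obfuscation

A *statistical task* is a family of distributions with a set of correct outputs for each. This is the setting of the transformations in [BGH+23, GKK+23]. Here we can ask for a credential directly.

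**Theorem 6.** *Assume DDH and DLIN, and fix constants $\varepsilon\in(0,1]$, $\varepsilon'>0$ and $\kappa\ge2$. There is a statistical task that an efficient $(\varepsilon,n^{-\kappa})$-item-level private algorithm solves from $n$ examples, with negligible failure probability. Every efficient $(\varepsilon',n^{-2})$-user-level private algorithm that solves it with probability at least $1/2$ needs $\Omega(n)$ users, for every polynomial $m$.*

*Proof.* Remove $w$, $crs_{\rm prog}$, the programs and the labels from the construction. Each run of the honest setup defines a distribution on pairs $(pp,\tau)$, where $\tau$ has a uniform identifier, a fresh encryption of $1$, and a real proof. The correct outputs are the valid credentials for $pp$.

For the upper bound, run $\mathcal A$, treating every example as positive and calling it $pp$-valid if its first field is $pp$ and its token is valid. Return the credential from Step 4, or $\bot$ if the algorithm stops earlier. The privacy proof is unchanged. Except with negligible probability, the $n$ identifiers are distinct. Both thresholds are then passed, and the credential is valid.

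For the lower bound, suppose $N\le Jk$ and use the tracing experiment. Let $E_j$ now be the set of valid credentials with type in $[T]\times\{j\}$. Validity can be checked from $pp$ alone. So the first and fourth changes in the proof of Lemma 3 give
$$\Pr[\mathcal M(S)\in E_0\cup\dots\cup E_J]\ge1/2-o(1).$$

The event that $\mathcal M(S^{(j)})$ is a valid credential of type $(t,j)$ can be tested efficiently from the view. It has probability zero under the views of Lemma 4. Summing over $t$ shows that $\Pr[\mathcal M(S^{(j)})\in E_j]$ is negligible. The group privacy calculation in the proof of Theorem 4 now gives a contradiction. $\square$

## 3 Replicability in the Polynomial-Time Setting

A learner $\mathcal L$ is *$\rho$-replicable* [ILPS22] if
$$\Pr[\mathcal L(S;r)=\mathcal L(S';r)]\ge1-\rho,$$
where $S,S'$ are independent samples from the same distribution and $r$ is a shared string of coins. We need this property only for distributions labeled by a concept in the class.

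**Theorem 7.** *Assume iO, DDH and DLIN. The class $\mathcal C$ of Section 2.2 has no efficient $(1/100)$-replicable $(1/10,1/10)$-learner with polynomial sample size.*

*Proof.* Suppose $\mathcal L$ is such a learner, with sample size $m$. We apply the standard reduction from replicability to privacy [GKM21, BGH+23].

Take $N=10B$ users. Draw one string $r$, and run $\mathcal L(\cdot\,;r)$ on each user's examples. Count how often each circuit is returned, and add noise from $\nu$ to each count. Output the lexicographically first circuit whose noisy count exceeds $5B$, or the constant $0$ if there is none.

Circuits with count zero cannot pass the threshold, so this algorithm is efficient. Replacing one user changes the counts by at most $2$ in $\ell_1$ norm. By Lemma 1, the algorithm is $(\varepsilon,n^{-2})$-user-level private.

Fix a target and a distribution. Let $h_r$ be a most likely output of $\mathcal L(\cdot\,;r)$, and let $\mu_r$ be its probability. Two runs with coins $r$ agree with probability at most $\mu_r$, so $\mathbb E[1-\mu_r]\le1/100$. Call $r$ *good* if $\mu_r\ge0.9$. By Markov's inequality, $r$ is good with probability at least $0.9$.

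For good $r$, Hoeffding's inequality shows that at least $8B$ users return $h_r$ with probability $1-o(1)$. Every other circuit then has noisy count at most $3B$, so the output is $h_r$. Moreover, the error of $h_r$ is at most $1/0.9$ times the expected error of $\mathcal L(\cdot\,;r)$.

The expected error of $\mathcal L$ is at most $0.19$. The expected error of the private algorithm is therefore at most
$$0.1+\frac{0.19}{0.9}+o(1)<\frac25 .$$
It uses $10B=O(\log n)$ users, which contradicts Theorem 4. $\square$
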